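# Optimal Rates of Block-wise Alternating Direction Methods with Fixed Coefficients for Multiple-block Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-wise alternating direction method of multipliers with Gaussian back substitution (ADMM-GBS) divides $m$ variables into $t$ groups, visits the groups in order, and updates each group in parallel. We ask how much a given grouping can speed up the solution of a separable convex program, and whether back substitution delivers that gain. Prior information is described by a set $\mathcal C$ of possible magnitudes of the solution blocks. With $\mathcal C$ and the grouping we associate a factorization norm $\gamma$. We construct a convergent block-wise ADMM whose ergodic error after $N$ sweeps is $O(\gamma/N)$, for arbitrary constraint blocks of full column rank. Conversely, if no single variable dominates $\mathcal C$ and $N\ge 32mt$, every method that sweeps these groups with problem-independent linear coefficients has worst-case error $\Omega(\gamma/N)$, even with unlimited memory and varying coefficients. For solutions with $\nu$ nonzero blocks and groups of equal size $s$, $\gamma$ is of order $\sqrt s+\sqrt\nu\log(2m/\max\{\nu,s\})$. On this class the ergodic average of the block-wise ADMM-GBS has optimal order for $t\le\sqrt{m/\nu}$, but no grouping or admissible parameters bring its constant below order $(\nu m)^{1/4}$.

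**Key Words:** Convex programming, Alternating direction method of multipliers, Gaussian back substitution, Regrouping, Lower complexity bounds, Factorization norm

## 1 Introduction

The problem studied in this paper is

$$\min\Big\{\vartheta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax=\sum_{i=1}^mA_ix_i=b,\ x_i\in X_i\Big\}.\tag{1.1}$$

Here $m\ge2$, each $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, each $X_i$ is closed and convex, and each $A_i\in\mathbb R^{\ell\times n_i}$ has full column rank. We assume that the Lagrangian $\vartheta(x)-\lambda^T(Ax-b)$ has a saddle point $(x^*,\lambda^*)$. Splitting methods access $\theta_i$ and $X_i$ through the subproblems

$$\arg\min\big\{\theta_i(x_i)+\tfrac\tau2\|A_ix_i-a\|^2\ \big|\ x_i\in X_i\big\},\qquad\tau>0.\tag{1.2}$$

The direct extension of ADMM to three or more blocks can diverge [5], and Gaussian back substitution restores convergence [10]. For large $m$, Fu, He, Wang and Yuan [8] partition the indices into consecutive groups $I_1,\dots,I_t$ of sizes $m_1,\dots,m_t$. They treat the groups sequentially and the members of a group in parallel. The proximal coefficient then falls from $m-1$ to $m_r-1$, and the choice of the groups is left to the user. This suggests a question: *what is the best rate that a given grouping allows, and does back substitution attain it?*

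The answer depends on what is known about the solution. We translate the problem so that the starting point is zero, and call $(\|A_ix_i^*\|)_{i=1}^m$ the *profile* of $x^*$. A *profile class* is a compact set $\mathcal C\subset\mathbb R^m$ with

$$R:=\max_{c\in\mathcal C}\|c\|_1>0$$

such that $c\in\mathcal C$ and $|c_i'|\le|c_i|$ for all $i$ imply $c'\in\mathcal C$. The class is *balanced* if, for every $j$, some $c\in\mathcal C$ has $c_j=0$ and $\|c\|_1\ge R/2$. Every permutation-invariant class is balanced. The main example is

$$\mathcal C_\nu=\{c\mid \|c\|\le1,\ c\text{ has at most }\nu\text{ nonzero entries}\},\qquad1\le\nu\le m.$$

Fix $\rho>0$. For $\bar x\in X=\prod_iX_i$, we measure the error by

$$\mathrm{Err}(\bar x)=\vartheta(\bar x)-\vartheta(x^*)+\rho\|A\bar x-b\|,$$

and set $\mathrm{Err}=+\infty$ outside $X$. When $\rho\ge2\|\lambda^*\|$, this bounds both $|\vartheta(\bar x)-\vartheta(x^*)|$ and $\frac\rho2\|A\bar x-b\|$.

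A vector $e\in\{\pm1\}^m$ is a *cut* of the grouping if, for some $r$, it equals $+1$ on the groups before $I_r$ and $-1$ on those after $I_r$. Its signs on $I_r$ are arbitrary. A symmetric matrix $E$ is *admissible* if $E\succeq ee^T$ for every cut $e$. With $\|c\|_E^2=c^TEc$, put

$$\gamma_E=\max_{c\in\mathcal C}\|c\|_E,\qquad\gamma=\inf\{\gamma_E\mid E\text{ admissible}\}.\tag{1.3}$$

This is the factorization norm, usually written $\gamma_2$, of the array $(c^Te)$ indexed by profiles and cuts.

Our main result holds for every grouping, every balanced class and every $N\ge32mt$:

$$\frac{\gamma\rho}{1000\,N}\ \le\ \inf_{\text{methods}}\ \sup_{\text{problems}}\ \mathrm{Err}(\bar x^N)\ \le\ \frac{5\gamma\rho}{N}.\tag{1.4}$$

The supremum is over all problems (1.1), of any dimension, having a solution with profile in $\mathcal C$. The infimum is over the $N$-sweep methods with problem-independent linear coefficients (Definition 2.1), and $\bar x^N$ is the output. The upper bound needs neither balancedness nor the restriction on $N$. It is attained by a stationary, convergent scheme.

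We also determine the order of the ergodic constant of the method in [8]. For $\mathcal C_\nu$ and equal groups, the coefficients of $\rho/N$ have the following orders.

| Number of groups | ADMM-GBS, $\tau_r=m_r-1$ | ADMM-GBS, best $\tau_r\ge m_r-1$ | Optimum $\gamma$ |
|---|---|---|---|
| $2\le t\le\sqrt{m/\nu}$ | $\sqrt{m/t}$ | $\sqrt{m/t}$ | $\sqrt{m/t}$ |
| $t=m$ | $\sqrt{\nu m}$ | $(\nu m)^{1/4}$ | $\sqrt\nu\log(2m/\nu)$ |

Upper bounds for particular multiple-block schemes appear in [3, 6, 8], among many other papers. Xu [17] selects the weights of a hybrid Jacobian and Gauss–Seidel sweep by semidefinite programming, and Bassett and Barkley [1] design resolvent splittings in a similar way. Both optimize within a prescribed family. Xiao, Xiao and Sun [16] prove that back substitution can be slow for unconstrained quadratics, and observe this numerically for ADMM. The oracle lower bounds in [14, 15] do not distinguish groupings or profile classes. We know of no earlier matching bounds that do.

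Two other ways to reduce the dependence on $m$ lie outside our model. Methods in $\ell_1$ geometry [13] replace (1.2) by non-Euclidean subproblems, and randomized methods [4] give up the fixed order. The role of $\gamma_2$ in (1.4) resembles its role in the design of private linear queries [7].

Section 2 defines the class of methods and collects properties of $\gamma$. Section 3 presents the algorithm, and Section 4 proves its convergence. Both halves of (1.4) are proved in Section 5. Section 6 treats sparse solutions and the method of [8], and Section 7 concludes.

## 2 Preliminaries

### 2.1 Variational Inequality Characterization

Write $w=(x,\lambda)$, $\Omega=X\times\mathbb R^\ell$ and $F(w)=(-A^T\lambda,\ Ax-b)$. The saddle points are the $w^*\in\Omega$ satisfying

$$\vartheta(x)-\vartheta(x^*)+(w-w^*)^TF(w^*)\ge0\qquad\forall w\in\Omega.\tag{2.1}$$

The linear part of $F$ is skew-symmetric, so $(w-w')^TF(w)=(w-w')^TF(w')$.

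Let $\boldsymbol x_r=(x_i)_{i\in I_r}$, $\mathcal A_r=(A_i)_{i\in I_r}$ and $y(x)=(\mathcal A_r\boldsymbol x_r)_{r=1}^t$. A $t\times t$ matrix acts on $(\mathbb R^\ell)^t$ block-wise. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $\circ$ for the entrywise product.

### 2.2 Fixed-coefficient Methods

**Definition 2.1.** A *sweep* visits the groups in the order $1,\dots,t$ or in the order $t,\dots,1$. An $N$-sweep method has *fixed coefficients* if it acts as follows on problems with all $A_i=I$. On visiting $I_r$, it solves one subproblem (1.2) for each $i\in I_r$, where $a$ is a linear combination of $b$ and the subproblem solutions from earlier visits. Each output block $\bar x_i^N$ is a linear combination of $b$ and all subproblem solutions. The scalars involved, including $\tau$, may depend on $i$, the visit, $N$, $\rho$, $\mathcal C$ and the grouping, but not on the problem.

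This covers Algorithms 1 and 2 of [8], proximal Jacobian and symmetric Gauss–Seidel schemes, and their variants with prescribed extrapolation, anchoring or penalty schedules. It excludes step sizes computed from the iterates, such as those in [8, Section 7].

### 2.3 Some Properties

The cuts span $\mathbb R^m$. Hence $E$ is admissible exactly when $E\succ0$ and $\|e\|_{E^{-1}}\le1$ for all cuts. Since $\mathbf 1$ is a cut, $R\le\gamma$.

We use semidefinite duality and the $\pi/2$ theorem [12] in the following form. For every $B\succeq0$,

$$\max_{\|v_i\|=1}\sum_{i,j}B_{ij}v_i^Tv_j=\min\{\operatorname{tr}D\mid D\succeq B,\ D\text{ diagonal}\}\le\frac\pi2\max_{f_i=\pm1}f^TBf,\tag{2.2}$$

where the vectors $v_i$ may have any dimension.

**Lemma 2.2.** *Let $E_j\succeq0$ be finitely many matrices with $|c^Te|\le\sum_j\|c\|_{E_j}$ for all $c\in\mathbb R^m$ and all cuts $e$. If $\|c\|_{E_j}\le a_j$ on $\mathcal C$, with $a_j>0$, then $\gamma\le\sum_ja_j$.*

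*Proof.* By the Cauchy–Schwarz inequality, $E=(\sum_ja_j)\sum_jE_j/a_j$ is admissible. It satisfies $\gamma_E\le\sum_ja_j$. □

**Lemma 2.3.** *For admissible $E$, there are weights $\omega_i>0$ with $\sum_{i\in I_r}\omega_i=1$ for every $r$ and*

$$\sum_{i=1}^m c_i^2/\omega_i\le\tfrac\pi2\gamma_E^2\qquad\forall c\in\mathcal C.$$

*Proof.* A sign vector on $I_r$, extended by zero, is half the difference of two cuts. Its $E^{-1}$-norm is therefore at most one. By (2.2), the diagonal block $(E^{-1})_{rr}$ is dominated by a diagonal matrix $D$ with $\operatorname{tr}D\le\pi/2$. Put $\omega_i=D_{ii}/\operatorname{tr}D$ for $i\in I_r$. Then

$$\operatorname{diag}(1/\omega_i)_{i\in I_r}\preceq\tfrac\pi2\big((E^{-1})_{rr}\big)^{-1}\preceq\tfrac\pi2E_{rr}.$$

Finally, $\sum_rc_{I_r}^TE_{rr}c_{I_r}$ is the average of $\|c\|_E^2$ over independent sign changes of the groups. It is therefore at most $\gamma_E^2$. □

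For the lower bound we need profiles whose entries sum to zero. Choose $c^\circ\in\mathcal C$ with $c^\circ\ge0$ and $\mathbf 1^Tc^\circ=R$, and put

$$d(c)=c-(\mathbf 1^Tc/R)\,c^\circ.\tag{2.3}$$

**Lemma 2.4.** *If $\mathcal C$ is balanced and $E$ is admissible, then $\max_{c\in\mathcal C}\|d(c)\|_E\ge\gamma/5$.*

*Proof.* Denote the maximum by $\gamma'$. Since $|c^Te|\le\|d(c)\|_E+|\mathbf 1^Tc|$, Lemma 2.2 gives $\gamma\le\gamma'+R$. It suffices to show that $\gamma'\ge R/4$.

Let $e^n$ be the cut that equals $+1$ exactly on the first $n$ indices. The numbers $\bar e_n=(c^\circ)^Te^n/R$ increase from $-1$ to $1$, and

$$d(c)^Te^n=\sum_ic_i(e^n_i-\bar e_n).$$

Let $j$ be the first index with $\bar e_j\ge0$. Then $|e_i^j-\bar e_j|\ge1$ for $i>j$, and $|e_i^{j-1}-\bar e_{j-1}|\ge1$ for $i<j$. Take $c\in\mathcal C$ with $c_j=0$ and $\|c\|_1\ge R/2$. On one side of $j$ it has $\ell_1$ mass at least $R/4$. After changing signs in $c$, we get $d(c)^Te^n\ge R/4$ for $n=j$ or $n=j-1$. □

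## 3 A Block-wise ADMM with a Weighted Sweep

### 3.1 The Block-wise ADMM-GBS in [8]

Algorithm 1 of [8] has a penalty $\beta>0$, a step size $\alpha\in(0,1)$ and proximal parameters $\tau_r$ with $\sigma_r:=\tau_r+1\ge m_r$. It computes a predictor $\tilde x^k$ by one sweep on the augmented Lagrangian, adding $\frac{\tau_r\beta}2\|A_i(x_i-x_i^k)\|^2$ for $i\in I_r$. It then corrects $x$ by back substitution and sets

$$\lambda^{k+1}=\lambda^k-\alpha\beta(A\tilde x^k-b).\tag{3.1}$$

The analysis uses an auxiliary multiplier $\tilde\lambda^k$ and the matrix $H_0=\operatorname{diag}(\beta H_x,I/\beta)$, where

$$\|x\|_{H_x}^2=\sigma_1\sum_{i\in I_1}\|A_ix_i\|^2-\|\mathcal A_1\boldsymbol x_1\|^2+\sum_{r=2}^t\sum_{i\in I_r}\frac1{\sigma_r}\Big\|\sigma_rA_ix_i+\Pi_i\sum_{q>r}\mathcal A_q\boldsymbol x_q\Big\|^2.\tag{3.2}$$

Here $\Pi_i$ is the orthogonal projection onto the range of $A_i$. Let $\tilde w^k=(\tilde x^k,\tilde\lambda^k)$ and $w^0=0$. Formulas (4.26), (4.29) and (5.5) of [8] give, for $w\in\Omega$,

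$$\vartheta(x)-\vartheta(\tilde x^k)+(w-\tilde w^k)^TF(\tilde w^k)\ge\tfrac1\alpha(w-\tilde w^k)^TH_0(w^k-w^{k+1}),\tag{3.3}$$

$$\|w^{k+1}-w^*\|_{H_0}^2\le\|w^k-w^*\|_{H_0}^2-c_0\|w^k-\tilde w^k\|_{H_0}^2,\tag{3.4}$$

$$\mathrm{Err}\Big(\frac1N\sum_{k<N}\tilde x^k\Big)\le\frac{\beta\|x^*\|_{H_x}^2+\rho^2/\beta}{2\alpha N}.\tag{3.5}$$

The constant $c_0>0$ depends only on $A$ and the parameters. It exists because the block lower bound for $G$ in the proof of [8, Lemma 4.2] dominates a positive multiple of $H_0$. These inequalities remain valid when $H_0$ is singular, as it can be for $\sigma_1=m_1$.

### 3.2 Motivation

Suppose that all $A_i=I$, all $\sigma_r=m_r=m/t$, and $x^*$ has a single unit block, located in the last group. Then (3.2) gives $\|x^*\|_{H_x}^2=m/t+t-2$. Regrouping reduces the first term, but back substitution passes that block through the earlier groups and creates the second.

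To remove this cost, we let group $r$ see the change in group $q$ with a weight depending on both $r$ and $q$. The weights are computed from an admissible matrix. The correction acts only on $t$ auxiliary vectors.

### 3.3 The New Algorithm

Fix an admissible $E$ and the weights $\omega_i$ of Lemma 2.3. Let $Z\in\mathbb R^{m\times t}$ have the indicator vectors of the groups as columns, and let $S_{rq}=\operatorname{sign}(r-q)$. Define the $t\times t$ matrices

$$\bar E=(Z^TE^{-1}Z)^{-1},\qquad\Gamma=S\bar E^{-1}S^T,\qquad K_{rq}=\frac1{1-\Gamma_{rq}/2},\tag{3.6}$$

$$Q=K-J+S\circ K,\qquad H=2(K-J)+4\,\bar E\circ K.\tag{3.7}$$

Lemma 4.1 shows that $2/3\le K_{rq}\le2$ and $H\succ0$.

**Algorithm 1: A block-wise ADMM with a weighted sweep for (1.1)**

Choose $\beta>0$ and start from $x^0=0$, $z^0=0\in(\mathbb R^\ell)^t$ and $\lambda^0=0$.

*Sweep.* For $r=1,\dots,t$, form

$$\mu_r=\lambda^k-\beta\Big[\sum_{q=1}^tz_q^k-b+2\sum_{q<r}K_{rq}(\mathcal A_q\boldsymbol x_q^{k+1}-z_q^k)+K_{rr}(\mathcal A_r\boldsymbol x_r^k-z_r^k)\Big],\tag{3.8a}$$

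and compute, in parallel for $i\in I_r$,

$$x_i^{k+1}=\arg\min\Big\{\theta_i(x_i)-\mu_r^TA_ix_i+\frac{\beta K_{rr}}{2\omega_i}\|A_i(x_i-x_i^k)\|^2\ \Big|\ x_i\in X_i\Big\}.\tag{3.8b}$$

*Correction.* Set

$$\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-b),\qquad z^{k+1}=z^k+H^{-1}Q\big(y(x^{k+1})-z^k\big).\tag{3.8c}$$

*Remark 3.1.* The subproblems have the form (1.2), and the iterates $x^k$, $k\ge1$, lie in $X$. The matrices (3.6)–(3.7) are computed once and do not depend on $A$, $b$ or $\vartheta$, so the method has fixed coefficients. The weighted sums and the correction cost $O(t^2\ell)$ operations per iteration.

## 4 Convergence

The proof follows the contraction framework used in [8, 10]. The new ingredient is the matrix inequality below.

### 4.1 Some Matrices

**Lemma 4.1.** *We have $2/3\le K_{rq}\le2$, $K\succeq J$, $H\succ0$ and*

$$Q^TH^{-1}Q\preceq\tfrac12(Q+Q^T).\tag{4.1}$$

*Proof.* The $r$-th column of $ZS^T$ equals $1$ before $I_r$, $0$ on $I_r$ and $-1$ after $I_r$. It is the midpoint of two cuts, so $\Gamma_{rr}\le1$. As $\Gamma\succeq0$, all $|\Gamma_{rq}|\le1$, which gives the bounds on $K_{rq}$.

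The geometric series and the Schur product theorem give

$$K_0:=K-J=\sum_{n\ge1}(\Gamma/2)^{\circ n}=\tfrac12\,\Gamma\circ K\succeq0.$$

Since $\bar E\succ0$ and $K\succeq0$ has a positive diagonal, $H\succ0$. Since $S\circ K$ is skew-symmetric, $Q+Q^T=2K_0$. Moreover,

$$\begin{pmatrix}K_0&Q\\Q^T&H\end{pmatrix}=\begin{pmatrix}\frac12K_0&K_0\\K_0&2K_0\end{pmatrix}+\begin{pmatrix}\frac14\Gamma&S\\S^T&4\bar E\end{pmatrix}\circ\begin{pmatrix}K&K\\K&K\end{pmatrix}\succeq0.$$

Thus $QH^{-1}Q^T\preceq\frac12(Q+Q^T)$. For $V=H^{-1/2}QH^{-1/2}$, this says that $\|2V-I\|\le1$. Hence $(2V-I)^T(2V-I)\preceq I$, which is (4.1). □

Let $W$ be the block diagonal matrix with blocks

$$W_r=K_{rr}\big(\operatorname{diag}(A_i^TA_i/\omega_i)_{i\in I_r}-\mathcal A_r^T\mathcal A_r\big).$$

The Cauchy–Schwarz inequality shows that $W\succeq0$. For $v=(x,z,\lambda)$, define $\mathcal H$ by

$$\|v\|_{\mathcal H}^2=\beta\|x\|_W^2+\beta\|z\|_H^2+\|\lambda\|^2/\beta.$$

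### 4.2 Convergence Proof

**Lemma 4.2.** *Let $w=(x,\lambda)\in\Omega$, let $Q(z-y(x))=0$, and put $v=(x,z,\lambda)$. The iterates of Algorithm 1 satisfy*

$$\vartheta(x)-\vartheta(x^{k+1})+(w-w^{k+1})^TF(w)\ge\tfrac12\big(\|v-v^{k+1}\|_{\mathcal H}^2-\|v-v^k\|_{\mathcal H}^2+\|v^k-v^{k+1}\|_{\mathcal H}^2\big).\tag{4.2}$$

*Proof.* Put $\delta=y(x^{k+1})-z^k$, so that $Q\delta=H(z^{k+1}-z^k)$. The matrix $Q+J$ is lower triangular, with entries $2K_{rq}$ below the diagonal and $K_{rr}$ on it. Therefore

$$\mu_r=\lambda^{k+1}-\beta(Q\delta)_r+\beta K_{rr}\mathcal A_r(\boldsymbol x_r^{k+1}-\boldsymbol x_r^k).$$

Add the optimality conditions of (3.8b) and use the multiplier update. This bounds the left side of (4.2) from below by

$$\beta(x-x^{k+1})^TW(x^k-x^{k+1})+\beta\big(y(x)-y(x^{k+1})\big)^TH(z^k-z^{k+1})+\tfrac1\beta(\lambda-\lambda^{k+1})^T(\lambda^k-\lambda^{k+1}).$$

Since $Q+Q^T\succeq0$, we have $\ker Q=\ker Q^T$. We may thus replace $y(x)$ by $z$ in the middle term. Replacing $y(x^{k+1})$ by $z^{k+1}$ cannot increase that term, because (4.1) gives

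$$\big(z^{k+1}-y(x^{k+1})\big)^TH(z^k-z^{k+1})=\delta^TQ\delta-\delta^TQ^TH^{-1}Q\delta\ge0.$$

We obtain the lower bound $(v-v^{k+1})^T\mathcal H(v^k-v^{k+1})$, which equals the right side of (4.2). □

**Theorem 4.3.** *For every problem (1.1), whatever its profile, and every $\beta>0$, the sequence $(x^k,\lambda^k)$ of Algorithm 1 converges to a saddle point.*

*Proof.* For a saddle point $w$, the left side of (4.2) is nonpositive. Hence $\mathcal Hv^k$ is bounded and $\mathcal H(v^k-v^{k+1})\to0$.

The subproblems (3.8b) are strongly convex, and their minimizers depend on $x^k$ only through $Wx^k$. So $v^{k+1}=\Phi(\mathcal Hv^k)$ for a continuous map $\Phi$, and $v^k$ is bounded. Let $v^\infty$ be a cluster point and put $v'=\Phi(\mathcal Hv^\infty)$. Then $\mathcal Hv'=\mathcal Hv^\infty$, so $v'$ is a fixed point of the iteration.

Applying (4.2) to the constant sequence $v'$ shows that $w'$ solves (2.1). By (3.8c), $Q(z'-y(x'))=0$. We may therefore take $v=v'$ in (4.2) for the original sequence. It follows that $\|v^k-v'\|_{\mathcal H}$ is nonincreasing, and hence tends to zero. Continuity of $\Phi$ gives $v^{k+1}\to v'$. □

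## 5 Convergence Rate

### 5.1 The Upper Bound

**Theorem 5.1.** *Let $\mathcal C$ be a profile class, let $E$ be admissible, and let $\beta=\rho/(\sqrt{18}\,\gamma_E)$. If (1.1) has a solution with profile in $\mathcal C$, then the average $\bar x^N=\frac1N\sum_{k=1}^Nx^k$ of Algorithm 1 satisfies*

$$\mathrm{Err}(\bar x^N)\le\frac{\sqrt{18}\,\gamma_E\,\rho}N\qquad\forall N\ge1.$$

*In particular, any $E$ with $\gamma_E\le1.1\gamma$ gives the upper bound in (1.4).*

*Proof.* Take $v=(x^*,y(x^*),\lambda)$ in (4.2) and sum over $k<N$. Using convexity and maximizing over $\|\lambda\|\le\rho$, we get

$$2N\,\mathrm{Err}(\bar x^N)\le\beta\big(\|x^*\|_W^2+\|y(x^*)\|_H^2\big)+\rho^2/\beta.\tag{5.1}$$

Let $c$ be the profile of $x^*$. Lemma 2.3 and $K_{rr}\le2$ give $\|x^*\|_W^2\le\pi\gamma_E^2$. Since $|K_{rq}-1|\le1$,

$$\|y(x^*)\|_{K-J}^2\le\|c\|_1^2\le\gamma_E^2.$$

Write $K_{rq}=\kappa_r^T\kappa_q$ and put $g_i=\kappa_r\otimes A_ix_i^*$ for $i\in I_r$. Then $\|g_i\|\le\sqrt2\,c_i$. We also have $Z\bar EZ^T\preceq E$, because $E^{-1/2}Z\bar EZ^TE^{-1/2}$ is an orthogonal projection. Applying (2.2) to the matrix $(E_{ij}\|g_i\|\|g_j\|)$ gives

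$$\|y(x^*)\|_{\bar E\circ K}^2=\sum_{i,j}(Z\bar EZ^T)_{ij}\,g_i^Tg_j\le\sum_{i,j}E_{ij}\,g_i^Tg_j\le\pi\gamma_E^2.$$

The bracket in (5.1) is thus at most $(2+5\pi)\gamma_E^2<18\gamma_E^2$, and the assertion follows. □

### 5.2 A Factorization of Polynomials in Projections

If all $\theta_i=0$, all $A_i=I$ and the $X_i$ are subspaces, then (1.2) applies the orthogonal projection $P_i$ onto $X_i$. A fixed-coefficient method then evaluates noncommutative polynomials in $P=(P_1,\dots,P_m)$. We show that a bounded polynomial can be evaluated by orthogonal transformations *with the same sequence of visits*.

The proof combines the sum-of-squares technique of McCullough [11] with the degree reduction used in quantum signal processing [9]. Signal processing with noncommuting reflections is also the subject of [18], and we claim no priority for this tool. We prove the version needed here, which respects parallel visits.

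Consider the group generated by letters $a_1,\dots,a_m$ subject only to $a_i^2=1$. Its elements are reduced words. We work in its real group algebra, with $g^*=g^{-1}$, and identify $P_i$ with $(1-a_i)/2$. Every tuple of orthogonal projections defines a representation of this algebra.

Let $I^{(1)},\dots,I^{(L)}$ be the successively visited groups, and put

$$\mathcal W_0=\{1\},\qquad\mathcal W_j=\mathcal W_{j-1}\cup\{a_ig\mid i\in I^{(j)},\ g\in\mathcal W_{j-1}\}.$$

A reduced word lies in $\mathcal W_j$ exactly when its letters, read from right to left, can be assigned to strictly increasing visits among the first $j$. Consequently,

$$\text{every proper suffix of a word in }\mathcal W_j\text{ lies in }\mathcal W_{j-1}.\tag{5.2}$$

**Lemma 5.2.** *Let $p$ be supported on $\mathcal W_L$, with $\|p(P)\|\le1$ for all tuples of orthogonal projections in all finite dimensions. Then there are unit vectors $\xi,\eta$ in a Euclidean space such that, for all $P$,*

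$$p(P)=(\eta\otimes I)^TC_L\cdots C_1(\xi\otimes I),\qquad C_j=I+\sum_{i\in I^{(j)}}(U_{j,i}-I)\otimes P_i.\tag{5.3}$$

*Each $U_{j,i}$ is an orthogonal matrix, independent of $P$, that is the identity on the orthogonal complement of a subspace $V_{j,i}$. For fixed $j$ these subspaces are mutually orthogonal. In particular, each $C_j$ is orthogonal.*

*Proof. Step 1: completion.* Consider the cone of sums $\sum f^*f$ with each $f$ supported on $\mathcal W_L$. It consists of the elements $\sum_{g,h\in\mathcal W_L}G_{gh}\,g^{-1}h$ with $G\succeq0$. It is closed, because the coefficient of $1$ is $\operatorname{tr}G$.

Suppose that $1-p^*p$ is not in this cone. Then some linear functional $\Lambda$ is nonnegative on the cone and has $\Lambda(p^*p)>\Lambda(1)$. We may assume $\Lambda(f^*)=\Lambda(f)$. After adding a small multiple of the functional that extracts the coefficient of $1$, the form $\Lambda(f^*f')$ is an inner product on $\operatorname{span}\mathcal W_L$.

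Left multiplication by $a_i$ is an isometric involution of $\operatorname{span}\{g\in\mathcal W_L\mid a_ig\in\mathcal W_L\}$. Extend it by the identity on the orthogonal complement, and write the result as $I-2P_i$. By (5.2), $g(P)$ maps the vector $1$ to $g$ for every $g\in\mathcal W_L$. Hence $\|p(P)1\|^2=\Lambda(p^*p)>\|1\|^2$, a contradiction.

We can therefore complete $p$ to a column $q=\sum_gq_g\,g$ supported on $\mathcal W_L$, with vector coefficients $q_g$, such that $q^*q=1$ and $p=\eta^Tq$.

*Step 2: removal of one visit.* Let $q$ be supported on $\mathcal W_j$, with $q^*q=1$. For $i\in I^{(j)}$, put

$$\mathcal U_i=\{g\in\mathcal W_{j-1}\mid a_ig\notin\mathcal W_{j-1}\}.$$

The words $a_ig$ with $g\in\mathcal U_i$ are reduced and make up $\mathcal W_j\setminus\mathcal W_{j-1}$. By (5.2), none of them is a proper suffix of a word in $\mathcal W_j$.

For $h,h'\in\mathcal W_j$, the reduced form of $h^{-1}h'$ is obtained by deleting their longest common prefix. Suppose that it equals $g^{-1}a_ig'$ with $g,g'\in\mathcal U_i$. Then $a_ig'$ is a suffix of $h'$, or $a_ig$ is a suffix of $h$. This forces $(h,h')=(g,a_ig')$ or $(a_ig,g')$. The coefficient of this word in $q^*q$ vanishes, so

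$$q_g^Tq_{a_ig'}+q_{a_ig}^Tq_{g'}=0\qquad(g,g'\in\mathcal U_i).\tag{5.4}$$

Likewise, for $i\ne i'$, $g\in\mathcal U_i$ and $g'\in\mathcal U_{i'}$, the word $g^{-1}a_ia_{i'}g'$ arises only from $(a_ig,a_{i'}g')$. Hence the spaces $V_i=\operatorname{span}\{q_{a_ig}\mid g\in\mathcal U_i\}$ are mutually orthogonal.

By (5.4), the two families $q_g+q_{a_ig}$ and $q_g-q_{a_ig}$, $g\in\mathcal U_i$, have the same Gram matrix. They also have the same components in $V_i^\perp$. So there is an orthogonal $U_i$, equal to the identity on $V_i^\perp$, with

$$U_i(q_g+q_{a_ig})=q_g-q_{a_ig}\qquad(g\in\mathcal U_i).$$

Define $C_j$ from these matrices, and put

$$q'=C_j^*q=q+\sum_i(U_i^T-I)P_i\,q.$$

In the $i$-th summand, the coefficients of $a_{i'}g$ with $i'\ne i$ and $g\in\mathcal U_{i'}$ are annihilated. Each pair $\{g,a_ig\}$ with $g\in\mathcal U_i$ contributes $q_{a_ig}(g-a_ig)$, which cancels the term of $q$ at $a_ig$. All other contributions are supported on $\mathcal W_{j-1}$.

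Thus $q=C_jq'$, where $q'$ is supported on $\mathcal W_{j-1}$ and $q'^*q'=1$. Repeating this step ends with a constant unit vector $\xi$. □

### 5.3 The Lower Bound

We now rotate the subspaces $X_i$ by small angles. The sensitivity of the sweeps to these rotations defines an admissible matrix, which identifies a rotation that the method barely detects. The comparison of the two runs is a hybrid argument in the sense of [2].

**Theorem 5.3.** *Let $\mathcal C$ be balanced and $N\ge32mt$. For every $N$-sweep fixed-coefficient method, some problem (1.1) with a solution whose profile is in $\mathcal C$ has*

$$\mathrm{Err}(\bar x^N)\ge\frac{\gamma\rho}{1000\,N}.$$

*The problem can be chosen with all $\theta_i=0$, all $A_i=I$ and all $X_i$ subspaces.*

*Proof. Step 1: the residual polynomial.* On such problems, $\bar x_i^N=p_i(P)b$ for fixed polynomials $p_i$. Put $p=1-\sum_iP_ip_i$. If $\bar x^N\in X$, then $b-A\bar x^N=p(P)b$. In all cases, therefore,

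$$\mathrm{Err}(\bar x^N)\ge\rho\|p(P)b\|.$$

The polynomial $p$ is supported on the words of $n=N+1$ sweeps. The number $M=\sup_P\|p(P)\|$ is finite, and $M\ge1$ because $p(0)=I$. Apply Lemma 5.2 to $p/M$.

Choose a tuple $P$ and unit vectors $u,v$ with $v^Tp(P)u\ge\frac78M$. Enlarge the space by one new orthogonal unit vector $u'$, and add $u'$ to every $X_i$. Let $\Theta=uu'^T-u'u^T$. For $\phi\in\mathbb R^m$, define

$$P_i(\phi)=\exp(\phi_i\Theta)\,P_i\exp(-\phi_i\Theta),\qquad f(\phi)=v^Tp(P(\phi))u/M.$$

Collecting the factors of (5.3) into sweeps gives

$$f(\phi)=(\eta\otimes v)^TT_n(\phi)\cdots T_1(\phi)(\xi\otimes u),\qquad f(0)\ge\tfrac78,$$

with orthogonal matrices $T_k(\phi)$.

*Step 2: the sensitivity of a sweep.* Let $\Pi_{j,i}$ be the orthogonal projection onto $V_{j,i}$. Since these spaces are mutually orthogonal,

$$C_j(\phi)=\exp(Y_j)\,C_j(0)\exp(-Y_j),\qquad Y_j=\Big(\sum_{i\in I^{(j)}}\phi_i\Pi_{j,i}\Big)\otimes\Theta.$$

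Here $Y_j$ is skew-symmetric and $\|Y_j\|\le\max_{i\in I^{(j)}}|\phi_i|$. The second derivative of $\tau\mapsto T_k(\tau\phi)$ thus has norm at most $(2\sum_r\max_{I_r}|\phi_i|)^2\le4t\|\phi\|^2$. Writing $T_k'[\phi]$ for the derivative at zero, which is linear in $\phi$, we get

$$\|T_k(\phi)-T_k(0)-T_k'[\phi]\|\le2t\|\phi\|^2.\tag{5.5}$$

Now let $\phi=\tau e$, where $e$ is a cut at $I_r$. The product of the factors for the groups before $I_r$ is conjugated as a whole by $I\otimes\exp(\tau\Theta)$. The product for the groups after $I_r$ is conjugated by its inverse. Together with the factor for $I_r$, the sweep involves three conjugations, each with a generator of norm at most one. For either direction of the sweep, this gives

$$\|T_k'[e]\|\le6\qquad\text{for every cut }e.\tag{5.6}$$

*Step 3: an admissible matrix.* Put $\psi_k=T_{k-1}(0)\cdots T_1(0)(\xi\otimes u)$, and define $B\succ0$ by

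$$\|\phi\|_B^2=\frac1n\sum_{k=1}^n\|T_k'[\phi]\psi_k\|^2+\frac{\|\phi\|^2}m.$$

By (5.6), $\|e\|_B^2\le37$ for all cuts, so $37B^{-1}$ is admissible. Lemma 2.4 provides $c\in\mathcal C$ for which $d=d(c)$ satisfies $\|d\|_{B^{-1}}\ge\gamma/31$. Choose

$$\varepsilon=\frac1{4n},\qquad\phi=\frac{\varepsilon B^{-1}d}{\|d\|_{B^{-1}}}.$$

Then $\|\phi\|_B=\varepsilon$, $\|\phi\|^2\le m\varepsilon^2$ and $d^T\phi\ge\varepsilon\gamma/31$. Replacing the sweeps one at a time and using (5.5), we find

$$|f(\phi)-f(0)|\le\sum_{k=1}^n\|(T_k(\phi)-T_k(0))\psi_k\|\le n\varepsilon+2ntm\varepsilon^2\le\tfrac38.$$

Hence $f(\phi)\ge\frac12$.

*Step 4: two test problems.* Let $X_i$ be the range of $P_i(\phi)$, and put $b(c')=\sum_ic_i'\exp(\phi_i\Theta)u'$. For $c'\in\mathcal C$, the problem with right side $b(c')$ has the solution $x_i^*=c_i'\exp(\phi_i\Theta)u'$, with $\lambda^*=0$. Its profile lies in $\mathcal C$.

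Since $\mathbf 1^Td=0$, $\|d\|_1\le2R$ and $\Theta u'=u$,

$$\|b(d)-(d^T\phi)u\|\le\tfrac12\sum_i|d_i|\phi_i^2\le\gamma m\varepsilon^2\le\frac{\gamma\varepsilon}{128}.$$

Therefore

$$\|p(P(\phi))\,b(d)\|\ge M\Big(f(\phi)\,d^T\phi-\frac{\gamma\varepsilon}{128}\Big)\ge\gamma\varepsilon\Big(\frac1{62}-\frac1{128}\Big)\ge\frac{\gamma\varepsilon}{121}.$$

By (2.3), $b(d)$ is a combination of $b(c)$ and $b(c^\circ)$ with coefficients of modulus at most one. One of these two problems thus has error at least $\gamma\rho\varepsilon/242=\gamma\rho/(968n)$. Since $N\ge64$, we have $968n\le1000N$. □

## 6 Some Special Cases

For two classes the grouping is irrelevant. For the Euclidean unit ball, $E=mI$ and $\gamma\ge R$ give $\gamma=\sqrt m$. For a box $\{|c_i|\le\bar c_i\}$ with $\bar c_i>0$, the choice $E=\|\bar c\|_1\operatorname{diag}(1/\bar c_i)$ gives $\gamma=\|\bar c\|_1$. Grouping does matter when few blocks are large and their positions are unknown.

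### 6.1 Sparse Solutions

**Theorem 6.1.** *For $\mathcal C_\nu$ and $t$ groups of equal size $s$, the number $\gamma$ is within absolute constant factors of*

$$\sqrt s+\sqrt\nu\,\log\frac{2m}{\max\{\nu,s\}}.$$

*Proof.* We use the classical dyadic decomposition of partial sums. For $0\le j\le\log_2t$, divide the groups into consecutive runs of $2^j$ groups, the last possibly shorter. Let $\|c\|_{E_j}^2$ be the sum over these runs of $(\sum_{i\in\text{run}}c_i)^2$. An initial segment of groups is a disjoint union of at most one run for each $j$. So every cut satisfies

$$|c^Te|\le|\mathbf 1^Tc|+2\sqrt s\,\|c\|+2\sum_j\|c\|_{E_j}.$$

On $\mathcal C_\nu$ we have $|\mathbf 1^Tc|\le\sqrt\nu$ and $\|c\|_{E_j}\le\min\{\nu,s2^j\}^{1/2}$. The terms with $s2^j<\nu$ sum to at most $4\sqrt\nu$. There are at most $\log_2(2m/\max\{\nu,s\})$ other terms. Lemma 2.2 gives the upper bound, together with an explicit $E$ for Algorithm 1.

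For the lower bound, let $E$ be admissible. A matrix $(c^Te)$ built from $n$ profiles and $n'$ cuts factors through $E^{1/2}$. Its nuclear norm is therefore at most $\sqrt{nn'}\,\gamma_E$. The $s$ coordinate vectors of one group, paired with all $2^s$ cuts at that group, give $\gamma\ge\sqrt s$.

Next, form $n=\lfloor t/\lceil\nu/s\rceil\rfloor$ disjoint runs of $\lceil\nu/s\rceil$ groups. In each run take a profile with $\nu$ entries equal to $\nu^{-1/2}$, and take the cut at the end of the run. The resulting matrix is $\sqrt\nu$ times the matrix with $+1$ on and above the diagonal and $-1$ below it. The latter is $2(I-C)^{-1}$, where $C$ is the signed cyclic shift with $C^n=-I$. Its singular values are $1/\sin\frac{(2j-1)\pi}{2n}$, $j=1,\dots,n$. This standard computation yields

$$\gamma\ge\frac{2\sqrt\nu}\pi\sum_{j=1}^n\frac1{2j-1}\ge\frac{\sqrt\nu}\pi\ln(2n+1).$$

It remains to note that $(2n+1)^2\ge4(n+1)\ge2m/\max\{\nu,s\}$. □

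### 6.2 The Block-wise ADMM-GBS in [8]

Let $\gamma_{\rm GBS}$ be the best constant for the ergodic average of the method in Section 3.1. That is, it is the supremum of $N\,\mathrm{Err}(\frac1N\sum_{k<N}\tilde x^k)/\rho$ over all $N$ and all problems having a solution with profile in $\mathcal C_\nu$.

**Theorem 6.2.** *Take any grouping with $t\ge2$, any $\sigma_r\ge m_r$, $\alpha\in(0,1)$ and $\beta>0$, and put $\sigma=\max_r\sigma_r$. Then*

$$\gamma_{\rm GBS}\ge\frac1{18\alpha}\Big(\sqrt\sigma+\sqrt{\nu m/\sigma}\Big)\ge\frac{(\nu m)^{1/4}}9.$$

*If all $\sigma_r=\sigma$, then $\gamma_{\rm GBS}\le\frac1\alpha\big(\sqrt\sigma+\sqrt{\nu m/\sigma}\big)$ for a suitable $\beta$.*

*Proof.* If all $\sigma_r=\sigma$ and $x^*$ has profile $c$, then (3.2) and the triangle inequality give

$$\|x^*\|_{H_x}\le\sqrt\sigma\,\|c\|+\sqrt{m/\sigma}\,\|c\|_1.$$

The upper bound follows from (3.5).

For the lower bound, take $\theta_i=0$ and $A_i=I_2$, so that $H_x=\hat H\otimes I_2$ for an $m\times m$ matrix $\hat H$. The primal iterates do not depend on $\beta$, and we set $\beta=1$. We first claim that

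$$\gamma_{\rm GBS}\ge\frac{\|d\|_{\hat H}}{2\alpha}\qquad\text{whenever }d=c-c',\quad c,c'\in\mathcal C_\nu,\quad\mathbf 1^Td=0.\tag{6.1}$$

Let $h=\|d\|_{\hat H}>0$. After exchanging $c$ and $c'$ if necessary, $|d^T\hat Hc|\ge h^2/2$. For small $\varepsilon>0$, define

$$u_i=\big(1,\ \varepsilon(\hat Hd)_i\big)^T,\qquad X_i=\mathbb Ru_i,\qquad x_i^*=\frac{c_iu_i}{\max_j\|u_j\|},\qquad b=\sum_ix_i^*.$$

Put $\delta_k=\|w^k-\tilde w^k\|_{H_0}$. By (3.4) with $\lambda^*=0$, both $\|w^k-w^*\|_{H_0}$ and $\sum_k\delta_k^2$ are bounded uniformly in $\varepsilon$.

The vector $\xi=(d_iu_i)_i$ lies in $X$ and satisfies $A\xi=(0,\varepsilon h^2)^T$. Let $a_k=\xi^TH_x(x^k-x^*)/h$, and let $l_k$ be the second coordinate of $\lambda^k$. Taking $w=\tilde w^k\pm(\xi,0)$ in (3.3) gives

$$a_{k+1}-a_k=\alpha\varepsilon h\,l_k+O(\varepsilon\delta_k).$$

For $x\in X$, the second coordinate of $Ax$ is $\varepsilon\,\xi_0^TH_xx$, where $\xi_0=d\otimes(1,0)^T=\xi+O(\varepsilon)$. So (3.1) gives

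$$l_{k+1}-l_k=-\alpha\varepsilon h\,a_k+O(\varepsilon^2+\varepsilon\delta_k).$$

Up to these errors, each iteration multiplies $a_k+\mathrm i\,l_k$ by $1-\mathrm i\alpha\varepsilon h$. Take $N=\lceil\pi/(2\alpha\varepsilon h)\rceil$. The first $N$ powers of this factor are uniformly bounded, and the $N$-th tends to $-\mathrm i$ as $\varepsilon\to0$. The accumulated error is $O(N\varepsilon^2+\varepsilon\sqrt N)\to0$. Hence

$$|l_N|\to|d^T\hat Hc|/h\ge h/2.$$

By (3.1), the ergodic average has $N\,\mathrm{Err}/\rho=\|\lambda^N\|/\alpha$. This proves (6.1).

We now choose $d$ in two ways. For the difference of a coordinate vector in $I_1$ and one in $I_r$, $r\ge2$, formula (3.2) gives $\|d\|_{\hat H}^2\ge\sigma_1-1+\sigma_r$. For a suitable $r$ this is at least $\sigma$. If $\sigma>m/8$, it is also at least $\nu m/(64\sigma)$.

If $\sigma\le m/8$, put $\nu'=\min\{\nu,\lfloor m/8\rfloor\}\ge\nu/16$. Let $c$ and $c'$ equal $1/\sqrt{\nu'}$ on the last and the first $\nu'$ indices, respectively, and zero elsewhere. The groups meeting these indices contain at most $2(\nu'+\sigma)\le m/2$ variables. Every other variable contributes at least $\nu'/\sigma$ to (3.2). Thus $\|d\|_{\hat H}^2\ge\nu m/(32\sigma)$.

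In both cases, some $d$ allowed in (6.1) satisfies

$$\|d\|_{\hat H}\ge\max\Big\{\sqrt\sigma,\ \tfrac18\sqrt{\nu m/\sigma}\Big\}\ge\tfrac19\Big(\sqrt\sigma+\sqrt{\nu m/\sigma}\Big).$$

This gives the first lower bound. The second follows from the arithmetic–geometric mean inequality. □

For equal groups, $\tau_r=m_r-1$, fixed $\alpha$ and the best $\beta$, the constant $\gamma_{\rm GBS}$ is thus of order $\sqrt{m/t}+\sqrt{\nu t}$. The best number of groups is of order $\sqrt{m/\nu}$. For $t\le\sqrt{m/\nu}$ we have $\gamma_{\rm GBS}\le2\gamma/\alpha$, so back substitution has optimal order among all fixed-coefficient methods on that grouping. Additional groups cannot improve its order, while Algorithm 1 continues to improve down to $\sqrt\nu\log(2m/\nu)$.

## 7 Conclusions

For balanced profile classes and fixed-coefficient methods, the factorization norm (1.3) determines the best constant in the $O(1/N)$ rate that a grouping allows, up to an absolute factor. A stationary weighted sweep with $t$ auxiliary vectors attains it. Longer memory and prescribed parameter schedules can therefore improve this constant only by a bounded factor. For $\nu$-sparse solutions, Gaussian back substitution obtains the full benefit of up to about $\sqrt{m/\nu}$ equal groups, and no further benefit beyond that.

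The lower bound is proved for $N\ge32mt$, and we have not optimized its numerical constant. Shorter runs, coefficients computed from the iterates, and changing groupings are not covered by it.
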